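# On the Fastest Rate of Convergence to the Bayes Optimal Classifier over All Convex Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantee for a classifier trained with a convex surrogate loss has the form $\psi^{-1}(\text{approximation error}+\text{estimation error})$, where $\psi$ is the calibration function of the loss. The loss must be chosen in advance, and a flat $\psi$ magnifies the estimation error. How fast can convergence to the Bayes optimal classifier be made, and can a data-dependent loss attain that speed? We answer these questions of Zhang, Liu and Tao for affine scores on a Hilbert space. We construct one polynomial-time learner that competes with every convex Bayes-risk consistent loss on every distribution. Whenever the approximation error is below $\psi(1/2)$, its excess risk is at most $\frac12\psi^{-1}(\text{approximation error})$ plus an estimation term that stays outside $\psi^{-1}$. In dimension $d$ this term is $\tilde O(\sqrt{d/n})$, and the loss and the norm of the comparator enter only through a logarithm. In general it is governed by an effective dimension. For each individual loss, we show that (1) no learner improves the constant $\frac12$, and (2) the rate is minimax, up to logarithmic factors, on balls of every dimension.

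## I. Introduction

Minimizing the classification error over linear rules is computationally hard [7], so classifiers are usually trained with a convex surrogate loss $\phi$. This practice is justified by the calibration inequality of [1], [22]. Suppose that some score $f$ in the hypothesis class has excess surrogate risk $A_\phi(f)$, and that the estimation error is $\varepsilon_n$. Then the empirical minimizer $f_n$ satisfies
$$R(f_n)-R^*\le \psi^{-1}\big(A_\phi(f)+\varepsilon_n\big). \tag{1}$$

Zhang, Liu and Tao [21] used (1) to rank losses. When $\psi^{-1}(u)\sim Su^I$ near zero, they call $I$ the *consistency intensity* and $S$ the *conductivity*. With $A_\phi(f)=0$ and $\varepsilon_n\asymp n^{-1/2}$, the resulting rate is $n^{-I/2}$. This is $n^{-1/2}$ for the hinge loss and $n^{-1/4}$ for the logistic and exponential losses. They proposed to gain speed by making the loss data-dependent, and they left open the fastest rate that any surrogate can achieve.

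One cannot simply choose the loss with the best $\psi$, because the approximation error also depends on the loss. Under a logistic model, an affine score has no excess logistic risk, whereas the hinge loss asks it to reproduce a sign function. One would like the approximation term of the loss best suited to the unknown distribution, together with the estimation term of a loss with $I=1$.

In this paper we obtain both in polynomial time. In dimension $d$, our learner $\hat f_n$ satisfies
$$\mathbb E R(\hat f_n)-R^*\le \frac12\,\psi^{-1}\big(A_\phi(f)\big)+C\log\Big(n+\frac{|\phi'(0)|\,\|f\|}{\psi(1/n)}\Big)\sqrt{\frac{d\log n}{n}} \tag{2}$$
for every distribution on the unit ball, every convex Bayes-risk consistent $\phi$, and every affine $f$ with $A_\phi(f)<\psi(1/2)$. The learner is given only the sample. Since $\log(1/\psi(1/n))\sim I^{-1}\log n$, the intensity moves from the exponent into the constant. Theorem 3 gives the general version for Hilbert spaces, and Theorem 4 gives lower bounds for every loss.

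**Advantages and Disadvantages.** The result needs no model for the labels and no margin or noise condition. The loss need not be smooth or Lipschitz. The efficient guarantees that we know to hold for many losses at once all keep the estimation error inside $\psi^{-1}$, as in (1). In finite dimension, minimizing the empirical 0-1 risk would also give (2), so the substance of (2) is that it is attained efficiently.

On the other hand, our classifier is not a halfspace, and its running time is a polynomial of high degree. The bounds hold in expectation. We do not obtain rates faster than $n^{-1/2}$ under low noise.

**Organization.** Section II fixes notation and reviews earlier work. Section III describes the method and proves the upper and lower bounds. Section IV applies them to particular losses, to kernels and to label noise. Section V concludes.

## II. Preliminaries

### A. Notation

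The feature space $\mathcal X$ is a subset of the unit ball of a Hilbert space of dimension $1\le d\le\infty$. The sample $(x_i,y_i)_{i\le n}$ consists of independent copies of $(X,Y)\in\mathcal X\times\{-1,1\}$. We write $g(x)=\mathbb E[Y\mid X=x]$. The 0-1 risk is $R$ and the Bayes risk is $R^*$. For a function $h$ that never vanishes,
$$R(h)-R^*=\mathbb E\,\ell(h(X),g(X)),\qquad \ell(p,g)=|g|\,\mathbf 1[pg<0].$$

An affine score is $f(x)=\langle v,x\rangle+v_0$. Its norm is $\|f\|=|v|+|v_0|$, so $|f|\le\|f\|$ on $\mathcal X$. Put $\bar x=(x,1)$. The *effective dimension* at scale $r$ is
$$\Gamma(r)=\sup_\Sigma\ \log\det(\mathrm{Id}+r^2\Sigma),$$
where $\Sigma$ ranges over finite convex combinations of the operators $\bar x\otimes\bar x$, $x\in\mathcal X$. Since $\operatorname{tr}\Sigma\le2$,
$$\Gamma(r)\le\min\{2r^2,\ (d+1)\log(1+2r^2)\}. \tag{3}$$
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

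### B. Optimality and Bayes-risk Consistency

For a convex $\phi:\mathbb R\to[0,\infty)$, let $R_\phi(f)=\mathbb E\phi(Yf(X))$, and let $R_\phi^*$ be its infimum over measurable $f$. Define
$$Q(g,z)=\tfrac{1+g}2\phi(z)+\tfrac{1-g}2\phi(-z),\qquad Q^*(g)=\inf_zQ(g,z),\qquad \psi(\theta)=\phi(0)-Q^*(\theta).$$
The approximation error of a score $f$ is
$$A_\phi(f)=R_\phi(f)-R_\phi^*=\mathbb E\big[Q(g(X),f(X))-Q^*(g(X))\big].$$

**Theorem 1** ([1]). *A convex $\phi$ is Bayes-risk consistent if and only if $\phi'(0)$ exists and is negative. In that case $\psi$ is continuous, convex and strictly increasing on $[0,1]$, with $\psi(0)=0$, and $\psi(R(f)-R^*)\le A_\phi(f)$ for every $f$.*

From now on, a *loss* is a nonnegative convex Bayes-risk consistent $\phi$. We set $\psi^{-1}(u)=1$ for $u>\psi(1)$.

### C. Simultaneous Guarantees in Surrogate Risk Optimization

One line of work identifies or designs losses with a linear calibration bound [4], [9], [18]. Frongillo and Waggoner [9] also point out that the ranking in [21] presumes equal estimation errors for all losses. Particular losses do admit better estimation bounds. For the logistic loss, Foster et al. [8] use log-concave exponential weights to obtain $\varepsilon_n=\tilde O(d/n)$ with logarithmic dependence on the norm.

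The closest work is on *omniprediction* [10], [11], where one forecast competes with the best score under many losses. Okoroafor, Kleinberg and Kim [19] obtain additive error $\tilde O(n^{-1/2})$, efficiently in the case of bounded linear scores and the losses of generalized linear models. See also [12], [17]. These errors are additive in the surrogate risk, so they give $n^{-I/2}$ at best when converted by Theorem 1.

Our proof uses several known ideas:

- Forecasting against a family of bettors is due to Vovk, Takemura and Shafer [20]. The threshold tests and the mixing of adjacent forecasts follow [19].
- Leaky hinge losses, and their reweighting by inverse margins, are used for Massart noise in [5], [6]. Setting aside examples of large leverage goes back to [2].
- That a monotone function of a linear score correlates with the score underlies [13].
- The gain of a factor $\frac12$ from choosing the threshold appears for the $L_1$ loss in [14].

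We also need two facts on log-concave distributions.

**Lemma 1.** *(i)* (Borell [3]) *There is an absolute constant $C_0\ge1$ such that every real log-concave random variable $\xi$ satisfies $\mathbb E|\xi|^j\le j!\,(C_0\mathbb E|\xi|)^j$ for all integers $j\ge1$.*

*(ii)* (A special case of Lovász and Vempala [16]) *Let $U$ be convex and $G$-Lipschitz on $\mathbb R^m$. The density proportional to $\exp(-|v|^2/(2s^2)-U(v))$ can be sampled within total variation distance $\delta$ using $\mathrm{poly}(m,\log(2+sG),1/\delta)$ arithmetic operations and evaluations of $U$.*

## III. The Rates of Convergence from Data-dependent Surrogates to the Bayes Optimal Classifier

### A. Intuition of the Proposed Method

The learner issues a forecast $p$ of $g(x)$ and classifies by its sign. Suppose that the residual $y-p$ is uncorrelated with $f(x)$ on each level set of $p$, and has mean zero there. Then, by convexity, the best response to $p$ does as well as $f$ under every loss. With a finite sample, the correlation can only be reduced to about $n^{-1/2}$ times the size of $f$. Classification is decided by much smaller values of $f$, which is why $\psi^{-1}$ appears in (1).

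We therefore control the correlation separately on each dyadic interval of forecasts, relative to the size of $f$ on that interval. The tool is the data-dependent surrogate
$$z\mapsto\omega\,\big[a|z|-(y-p)z\big].$$
Its risk at $f$ is nonnegative exactly when the weighted correlation is at most $a$ times the weighted mean of $|f|$. An example on which the fitted score is too large or too uncertain receives a weight $\omega<1$. The rest of its weight goes to a copy of the surrogate with a larger $a$.

On an interval where the scores have size $\sigma$, the statistical error is proportional to $\sigma$. The surrogate cost of a mistake is also proportional to $\sigma$, so the two factors cancel. Only logarithmically many sizes need to be distinguished.

### B. A Data-dependent Loss Modification Method

Let $n\ge2$, and let $k$ be the power of two with $n\le k<2n$. Forecasts lie on the grid $\{\pm(2j-1)/(2k):1\le j\le k\}$. We use the dyadic intervals $J\subset[-1,1]$ with $1/k\le|J|\le1$. All grid points in such an interval have the same sign.

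The method has two parameters, a scale $s>0$ and a power of two $a_0\in[1/k,1]$. A *block* is a pair $(J,a)$ with $a\in\{a_0,2a_0,\dots,1\}$. Its learning rate is $\lambda=c_0a$, where $c_0=1/(32+144C_0^2)$. Each block keeps its own weights $\omega_j$ and its own convex empirical risk
$$L_i(F)=\sum_{j\le i}\omega_j\big[a|F(x_j)|-(y_j-p_j)F(x_j)\big].$$

Let $\pi$ be the law of the centered Gaussian process with covariance $s^2\langle\bar x,\bar x'\rangle$. On any finite set of points it can be written as $F(x)=\langle G,\bar x\rangle$, with $G\sim N(0,s^2\mathrm{Id})$ on their span. Round $i$ proceeds as follows.

1. **Scores.** For each block, let $m_i$ and $\mu_i$ be the means of $|F(x_i)|$ and $F(x_i)$ under the log-concave probability measure proportional to $e^{-\lambda L_{i-1}}d\pi$. Compute estimates satisfying
$$|\hat m_i-m_i|\le am_i/8,\qquad|\hat\mu_i-\mu_i|\le am_i/8,\qquad|\hat\mu_i|\le\hat m_i. \tag{4}$$

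2. **Weights.** For each $J$, start with $\rho_{a_0}=1$. For $a=a_0,2a_0,\dots,1$, give the block $(J,a)$ the weight $\bar\omega=\min\{\rho_a,1/\hat m_i\}$ and put $\rho_{2a}=\rho_a-\bar\omega$. Write $\omega(p)=\bar\omega\,\mathbf 1[p\in J]$.

3. **Tests.** Each block has the test $h(p)=\omega(p)\hat\mu_i$, and the tests $h(p)=\pm\omega(p)\mathbf 1[p\ge q]$ for every grid point $q$. All satisfy $|h|\le1$. Each test holds a capital, initially $1$. Let $H(p)$ be the sum over all tests of $\lambda h(p)$ times the capital.

4. **Forecast.** If $H\ge0$ at the largest grid point, forecast that point. Otherwise, if $H\le0$ at the smallest grid point, forecast that one. In the remaining case there are adjacent points $p<p'$ with $H(p)>0\ge H(p')$. Draw $p_i\in\{p,p'\}$ so that $H(p_i)$ has mean zero.

5. **Update.** Observe $y_i$. Set $\omega_i=\omega(p_i)$ and $h_i=h(p_i)$, and multiply each capital by $1+\lambda h_i(y_i-p_i)$.

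The number $N$ of tests is polynomial in $n$. We assume that (4) always holds until the proof of Theorem 3, where the estimates are obtained by sampling.

**Lemma 2.** *Every test satisfies*
$$\lambda\,\mathbb E\sum_ih_i(y_i-p_i)\le\log(eN)+4\lambda^2\,\mathbb E\sum_ih_i^2.$$

*Proof.* Let $M$ be the total capital before round $i$. It changes by $(y_i-p_i)H(p_i)$, and $|H|\le M$. In the first two cases of Step 4 the change is at most $M/k$. In the third case, for either value of $y_i$, its mean equals that of $(p-p_i)H(p_i)$, which is also at most $M/k$.

The expected final capital is therefore at most $N(1+1/k)^n\le eN$. Apply Jensen's inequality to the logarithm of one capital, and use $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$. ∎

For the next statements, fix $r\ge2$ and assume that
$$D\ge\Gamma(r)+\log(eN),\qquad s=\frac r{16\sqrt D}. \tag{5}$$
For a block $(J,a)$ and a function $\Phi(x,p)$, put
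$$\nu(\Phi)=\mathbb E\sum_i\omega_i\Phi(x_i,p_i),\qquad W=\nu(1),\qquad\varepsilon=aW+D/a.$$
Let $n_J$ be the expected number of rounds with $p_i\in J$. Let $U_a$ be the expected sum of $\rho_a$ over those rounds. Thus $W\le U_a$, and $U_2$ is the weight assigned to no block.

**Lemma 3.** *Under (5), the following hold.*

*(a) For every block and every affine $F$ with $\|F\|\le2r$, we have $\nu\big((g-p)F-a|F|\big)\le C\varepsilon$.*

*(b) If the supremum norm and the total variation of $h$ on $J$ are at most $K$, then $|\nu((g-p)h(p))|\le CK\varepsilon$.*

*(c) For every $J$, we have $U_2+\sum_a\varepsilon\le C(a_0n_J+D/a_0)$, where the sum is over the blocks $(J,a)$.*

*Proof.* The weight $\omega_i$ and the forecast $p_i$ are chosen before $y_i$ is seen. Hence $y_i$ can be replaced by $g(x_i)$ in the expectations below. Lemma 2 gives
$$|\nu((g-p)\mathbf 1[p\ge q])|\le4\lambda W+D/\lambda\le C\varepsilon.$$
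Summation by parts gives (b).

For (a) and (c), we bound $Z=\int e^{-\lambda L_n}d\pi$ from both sides.

*Upper bound.* We have $Z=\prod_iZ_i$, where $Z_i$ is the mean of $e^{-\lambda(L_i-L_{i-1})}$ under the measure of Step 1. Put $b_i=\omega_im_i$, so that $b_i\le m_i/\hat m_i\le2$. The exponent is at most $3\lambda\omega_i|F(x_i)|$ in absolute value, and $F(x_i)$ is log-concave. Expand the exponential and apply Lemma 1(i), noting that $3C_0\lambda b_i\le\frac12$. This gives
$$\log Z_i\le Z_i-1\le\lambda\omega_i\mu_i(y_i-p_i)-\lambda ab_i+36C_0^2\lambda^2b_i.$$
By (4), the test $h_i=\omega_i\hat\mu_i$ is within $ab_i/8$ of $\omega_i\mu_i$, and $h_i^2\le|h_i|\le2b_i$. Lemma 2 and the choice of $c_0$ now yield
$$\mathbb E\log Z\le D-\frac{\lambda a}2\,\mathbb E\sum_ib_i. \tag{6}$$

*Lower bound.* Work in the span of the $\bar x_i$. Translate $G$ by the projection of the coefficient vector of $F$, which has length at most $2r$. By the triangle inequality,
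$$Z\ge e^{-\lambda L_n(F)-2r^2/s^2}\ \mathbb E_G\exp\Big(-\lambda a\sum_i\omega_i|\langle G,\bar x_i\rangle|+\chi(G)\Big),$$
where $\chi$ is linear. Since $G$ is symmetric and $\cosh\ge1$, the inequality remains true without $\chi$.

Put $\hat W=\sum_i\omega_i$. From $|u|\le\frac1{32}+8u^2$, the remaining expectation is at least
$$e^{-\lambda a\hat W/32}\det\Big(\mathrm{Id}+16\lambda as^2\sum_i\omega_i\,\bar x_i\otimes\bar x_i\Big)^{-1/2}.$$
We have $\log(1+uv)\le(1+u)\log(1+v)$ for $u,v\ge0$. By (5), the log-determinant is therefore at most
$$\Big(1+\frac{\lambda a\hat W}{16D}\Big)\Gamma(r)\le D+\frac{\lambda a\hat W}{16}.$$
As $2r^2/s^2=512D$, we obtain $\log Z\ge-\lambda L_n(F)-513D-\lambda a\hat W/16$. Together with (6), this gives
$$\nu\big((g-p)F-a|F|\big)+\frac a2\,\mathbb E\sum_ib_i\le\frac{aW}{16}+\frac{CD}a, \tag{7}$$
which proves (a).

If $p_i\in J$ and $\rho_{2a}>0$, then $\omega_i=1/\hat m_i$, so $b_i\ge\frac12$. Taking $F=0$ in (7) therefore gives $U_{2a}\le U_a/4+CD/a^2$, that is,
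$$2aU_{2a}\le\tfrac12aU_a+CD/a.$$
Sum over $a$ and use $U_{a_0}=n_J$. This gives $\sum_{a\le2}aU_a\le2a_0n_J+CD/a_0$, and (c) follows. ∎

### C. Comparison with All Bayes-risk Consistent Loss Functions

The method does not refer to $\phi$. The next definition isolates what the analysis needs from a loss.

**Definition 1.** A measurable function $\Lambda:[-r,r]\times[-1,1]\to[0,\infty)$ is a *majorant of range $r$* if $\Lambda(0,g)\ge|g|$ and there exist

- a nondecreasing map $p\mapsto t_p$ from $\mathbb R$ to $[-r,r]$ with $t_0=0$, and
- a map $p\mapsto w_p$ from $\mathbb R$ to $[\frac12,2]$ with $w_0=1$ and $|\log w_p-\log w_q|\le2|p-q|$,

such that, for all $p$, $z$ and $g$,
$$\Lambda(z,g)\ge\Lambda(t_p,g)+w_p(p-g)(z-t_p). \tag{8}$$

Taking $p=0$ shows that every majorant satisfies
$$\Lambda(z,g)\ge\max\{0,\ |g|-gz\}. \tag{9}$$

**Lemma 4.** *Let $\phi$ be a loss and $f$ an affine score with $A_\phi(f)\le\psi(\theta)$, where $0<\theta<\theta'<\frac12$. Put*
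$$r=2+\frac{\theta\,|\phi'(0)|\,\|f\|}{\psi(\theta)}. \tag{10}$$
*There are a majorant $\Lambda$ of range $r$ and an affine $\tilde f$ with $\|\tilde f\|\le r$ such that $\mathbb E\Lambda(\tilde f(X),g(X))\le\theta'$.*

*Proof.* We first smooth the loss. Let $\phi_\delta(z)=\mathbb E\phi(z+\delta\xi)+\delta z^2$, where $\xi$ has a smooth symmetric density supported in $[-1,1]$. Then $\phi_\delta\ge\phi$. As $\delta\to0$, we have $\phi_\delta\to\phi$ locally uniformly and $\phi_\delta'(0)\to\phi'(0)$. Hence $Q_\delta^*\ge Q^*$ and $Q_\delta^*\to Q^*$ pointwise, and so
$$\limsup_{\delta\to0} A_{\phi_\delta}(f)\le\psi(\theta)<\psi(\theta')=\lim_{\delta\to0}\psi_\delta(\theta').$$
Also $\theta'/\psi(\theta')\le\theta/\psi(\theta)$ by convexity. Replace $\phi$ by a multiple of $\phi_\delta$ for a small $\delta$. We may then assume that $\phi''>0$, that $\phi'(0)=-1$, that $\phi$ has a minimizer $z_1>0$, and that
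$$A_\phi(f)\le\psi(\theta'),\qquad\theta'\|f\|/\psi(\theta')\le r.$$

Put $\alpha(z)=-\phi'(z)$ and $\beta(z)=-\phi'(-z)$. The function $u=(\beta-\alpha)/(\beta+\alpha)$ is an odd increasing bijection from $[-z_1,z_1]$ to $[-1,1]$. Extend it by $\pm1$ outside this interval. For $|p|\le1$, let $z_p\in[-z_1,z_1]$ solve $u(z_p)=p$, and let $v_p=(\alpha+\beta)(z_p)/2$. Then
$$\partial_zQ(g,z_p)=v_p(p-g).$$
The function $v$ is even, with $v_0=1$. Moreover, $(1+p)v_p=\beta(z_p)$ increases and $(1-p)v_p=\alpha(z_p)$ decreases. Consequently, on $[-\frac12,\frac12]$ we have $\frac23\le v_p\le2$, and $\log v$ is 2-Lipschitz there. Define
$$w_p=v_p\quad(|p|\le\tfrac12),\qquad w_p=\frac{\frac32v_{1/2}}{1+\min\{|p|,1\}}\quad(|p|>\tfrac12).$$
This $w$ meets the conditions of Definition 1, and $w\le v$ on $[-1,1]$. For $|g|\le1$, the map $p\mapsto w_p(p-g)$ is continuous and nondecreasing on each piece, hence nondecreasing on $\mathbb R$.

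Now let
$$\Delta(z,g)=\int_{z_g}^zw_{u(\zeta)}\,(u(\zeta)-g)\,d\zeta.$$
It is nonnegative and convex in $z$. The integrand lies between $0$ and $\partial_zQ(g,\zeta)$, so $\Delta(z,g)\le Q(g,z)-Q^*(g)$. The function
$$\Delta(0,g)=\int_0^{z_1}w_{u(\zeta)}(|g|-u(\zeta))_+\,d\zeta$$
is convex in $|g|$ and equals $\psi(|g|)$ for $|g|\le\frac12$. Let $\kappa$ be a subgradient of it at $\theta'$. Then $\kappa\ge\psi(\theta')/\theta'$. Set
$$\Lambda(z,g)=\theta'+\frac{\Delta(\kappa z,g)-\psi(\theta')}\kappa,\qquad\tilde f=f/\kappa.$$
It follows that $\Lambda\ge0$, $\Lambda(0,g)\ge|g|$, $\|\tilde f\|\le r$, and $\mathbb E\Lambda(\tilde f(X),g(X))\le\theta'$.

Finally, let $t_p$ be $z_p/\kappa$ clipped to $[-r,r]$ if $|p|\le1$, and $r\operatorname{sgn}p$ otherwise. Since $\partial_z\Lambda=w_{u(\kappa z)}(u(\kappa z)-g)$, the point $t_p$ minimizes $\Lambda(z,g)-w_p(p-g)z$ over $[-r,r]$. This is (8). ∎

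Fix a majorant of range $r$. Let $3J$ be the interval with the same center as $J$ and three times its length. Call $J$ *regular* if the oscillation of $t$ on $3J$ is at most $1+\inf_{p\in3J}|t_p|$. Call $J$ *good* if it is regular or has length $1/k$. The next lemma is where the size of the scores cancels.

**Lemma 5.** *Assume (5), and let $f$ be affine with $\|f\|\le r$. For every block $(J,a)$ with $J$ good,*
$$2\,\nu\big(\ell(p,g)/w_p\big)\le\nu\big(\Lambda(f,g)/w_p\big)+C\varepsilon.$$

*Proof.* Write $J+[-a,a]=[p_-,p_+]$, $t_\pm=t_{p_\pm}$ and $\sigma=t_+-t_-$. Put
$$E=\nu(\ell/w_p),\qquad T=\nu(\Lambda(t_p,g)/w_p),\qquad V=\nu(\Lambda(f,g)/w_p).$$

*Step 1: comparison of $V$ and $T$.* Let $p\in J$ and $z\in[t_p,r]$, and put $\tilde z=\min\{z,t_{p+a}\}$. Apply (8) from $t_p$ to $\tilde z$. If $z>\tilde z$, apply it again from $t_{p+a}$ to $z$. This gives
$$\Lambda(z,g)\ge\Lambda(t_p,g)+\tilde w\,(p+a-g)(z-t_p)-aw_p(\tilde z-t_p),$$
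where $\tilde w$ is a weighted average of $w_p$ and $w_{p+a}$. Divide by $\tilde w$, and use $\Lambda\ge0$ and $e^{-2a}\le\tilde w/w_p\le e^{2a}$. We obtain
$$e^{2a}\frac{\Lambda(z,g)}{w_p}\ge e^{-2a}\frac{\Lambda(t_p,g)}{w_p}+(p-g)(z-t_p)+a|z-t_p|-4a\sigma.$$
For $z<t_p$, the same inequality follows with $p-a$ in place of $p+a$.

Take $z=f(x)$ and $F=f-t_-$, so that $\|F\|\le2r$. Then
$$(p-g)(z-t_p)+a|z-t_p|\ge-\big[(g-p)F-a|F|\big]+(g-p)(t_p-t_-)-a\sigma.$$
On $J$, the function $t_p-t_-$ is monotone with values in $[0,\sigma]$. Parts (a) and (b) of Lemma 3 therefore give
$$V\ge e^{-4a}T-C(1+\sigma)\varepsilon. \tag{11}$$

*Step 2: a bound on $T$ with the sharp constant.* Suppose $J\subset[0,1]$; the other case is symmetric. Let $\tau_p=\min\{t_p,1\}$. By (9),
$$\Lambda(t_p,g)\ge|g|-g\tau_p=2\ell(p,g)+g(1-\tau_p)\ge2\ell(p,g)+(g-p)(1-\tau_p).$$
The supremum norm and total variation of $(1-\tau_p)/w_p$ are bounded by an absolute constant. Lemma 3(b) gives
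$$T\ge2E-C\varepsilon. \tag{12}$$

*Step 3: a bound on $T$ proportional to $\sigma$.* We claim that
$$T\ge\sigma(E/16-C\varepsilon). \tag{13}$$
If $a<|J|$, then $|J|>1/k$, so $J$ is regular. Hence $\sigma\le1+|t_p|$ on $J$. By (9), $\Lambda(t_p,g)\ge\sigma\ell(p,g)$, and so $T\ge\sigma E$.

If $a\ge|J|$, then $|p-p_\pm|\le2a$ on $J$. Apply (8) at $p_-$ when $g<p_-$, and at $p_+$ when $g>p_+$. Since $\Lambda\ge0$ and $w\ge\frac12$,
$$\begin{aligned}2\Lambda(t_p,g)&\ge(p_--g)_+(t_p-t_-)+(g-p_+)_+(t_+-t_p)\\&\ge\sigma\big(\tfrac12|g-p|-2a\big)+\tfrac12(g-p)(t_++t_--2t_p).\end{aligned}$$
We have $|g-p|\ge\ell(p,g)$. By Lemma 3(b), the last term contributes at least $-C\sigma\varepsilon$ under $\nu$. Since $\frac12\le w\le2$, (13) follows.

*Step 4: conclusion.* Let $C_1$ be a large absolute constant. If $E\le C_1\varepsilon$, the lemma holds because $V\ge0$. Suppose then that $E>C_1\varepsilon$.

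If $\sigma\ge64e^4$, then (11) and (13) give $V\ge e^{-4}\sigma E/32\ge2E$.

If $\sigma<64e^4$, then (11) and (12) give $V\ge2E-8aE-C\varepsilon$. This suffices, since $aE\le2aW\le2\varepsilon$. ∎

We now add up the blocks and remove the factor $1/w_p$.

**Theorem 2.** *Under (5), for every majorant $\Lambda$ of range $r$ and every affine $f$ with $\|f\|\le r$,*
$$\frac1n\,\mathbb E\sum_i\ell(p_i,g(x_i))\le\frac12\,\mathbb E\Lambda(f(X),g(X))+C\Big(a_0+\frac{D\log r\log n}{a_0n}\Big).$$

*Proof.* Dyadic subintervals of a good interval are good, and every grid point lies in a good interval. We first count the maximal good intervals.

The function $\operatorname{sgn}(t_p)\log(1+|t_p|)$ is nondecreasing, and its total increase is at most $2\log(1+r)$. If $J$ is not regular, it increases by more than $\log2$ on $3J$. The intervals $3J$ of a given length split into three families with disjoint interiors. So at most $6\log_2(1+r)$ intervals of each length are not regular. A maximal good interval either has length $1$ or has a parent that is not regular. There are therefore at most $C\log r\log n$ of them.

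For good $J$, let $w_J$ be the minimum of $w$ over the grid points of $J$. Put $c_J=w_J$ if $J$ is maximal. Otherwise put $c_J=w_J-w_{J'}$, where $J'$ is the parent of $J$. Then $c_J\ge0$, and for every grid point $p$ the sum over good intervals telescopes:
$$\sum_{J\ni p}c_J=w_p. \tag{14}$$
Since $w$ is 4-Lipschitz, $c_J\le8|J|$ when $J$ is not maximal. Hence $\sum_Jc_J\le C\log r\log n$. By (14), also $\sum_Jc_Jn_J\le2n$.

Fix a good $J$ and sum Lemma 5 over $a$. In a round with $p_i\in J$, the weights of the blocks add up to $1-\rho_2$. Lemma 3(c) therefore gives
$$\mathbb E\sum_i\mathbf 1[p_i\in J]\,\frac{2\ell(p_i,g(x_i))-\Lambda(f(x_i),g(x_i))}{w_{p_i}}\le C\Big(a_0n_J+\frac D{a_0}\Big).$$
Multiply by $c_J$, sum over the good intervals, and use (14). ∎

This yields the main theorem.

**Theorem 3.** *There is a randomized learner $\hat f_n$, whose only input is the sample, with the following properties. Training it and evaluating it at a point take $\mathrm{poly}(n)$ arithmetic operations and inner products. For every $n\ge4$, every distribution, every loss $\phi$, every affine $f$, and every $\theta\in(0,\frac12)$ with $A_\phi(f)\le\psi(\theta)$,*
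$$\mathbb ER(\hat f_n)-R^*\le\frac\theta2+C\sqrt{\frac{(\Gamma(r)+\log n)\log r\,\log n}n},\qquad r=2+\frac{\theta\,|\phi'(0)|\,\|f\|}{\psi(\theta)}.$$

*Proof.* Run the method of Section III-B on the first $n'=\lfloor n/2\rfloor$ examples, once for every admissible $a_0$ and every $s=2^j$ with $|j|\le2n$.

In Step 1, take $\hat m_i$ and $\hat\mu_i$ to be averages over the same draws from the sampler of Lemma 1(ii). The dimension is at most $n$ and $|\log s|=O(n)$, so each draw takes polynomial time. By Lemma 1(i), the second moment of $F(x_i)$ is at most $2C_0^2m_i^2$. By Chebyshev's inequality and a union bound, polynomially many draws make (4) hold throughout a given run with probability at least $1-1/n$. On that event, the run agrees with one in which any inaccurate estimates are replaced by exact values. Theorem 2 thus holds up to an additional $1/n$.

Each round $i$ of each run defines a classifier. Keeping the state and the random seed of that round fixed, it maps $x$ to the sign of the forecast that would be issued if $x_i=x$. Since $x_i$ is independent of the state and the seed, the expected excess risk of this classifier is $\mathbb E\ell(p_i,g(x_i))$.

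Let $\hat f_n$ be the candidate with the fewest errors on the unused examples. There are polynomially many candidates. By Hoeffding's inequality, this selection costs at most $C\sqrt{\log n/n}$ in expectation.

It remains to exhibit a good run. Choose $D$ between $\Gamma(r)+\log(eN)$ and four times this number, so that $s=r/(16\sqrt D)$ is a power of two. If $D\log r\log n\ge n'$, the asserted bound is trivial. Otherwise $4^{-n}\le s\le4^n$, and some admissible $a_0$ is within a factor of two of $\sqrt{D\log r\log n/n'}$. Apply Theorem 2 to this run, with the majorant and score of Lemma 4, and let $\theta'\downarrow\theta$. ∎

Taking $\theta=\max\{\psi^{-1}(A_\phi(f)),1/n\}$ and using (3) gives (2). We next show that the theorem is essentially optimal, even for a learner that knows $\phi$ and has unlimited computing power.

**Theorem 4.** *Let $\mathcal X$ be the unit ball and $\phi$ any loss. Let $\mathcal P$ be the set of distributions under which some affine $f$ has $\|f\|\le B$ and $A_\phi(f)\le A$. Let $\mathcal M_n$ be the minimax expected excess risk over $\mathcal P$.*

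*(i) $\mathcal M_n\ge\frac12\psi^{-1}(A)$ for every $n$.*

*(ii) $\mathcal M_n\ge\theta/12$ for every $\theta\in[n^{-1/2},1]$ with $n\theta^2\le d$ and $4\sqrt n\,\psi(\theta)\le|\phi'(0)|B$.*

*(iii) Suppose that*
$$\delta_n=\psi^{-1}(A)+\min\Big\{\sqrt{d/n},\ \psi^{-1}\big(|\phi'(0)|B/\sqrt n\big)\Big\}$$
*lies in $[8/\sqrt n,\frac12)$. Then*
$$c\,\delta_n\le\mathcal M_n\le C\,\delta_n\sqrt{\log n}\,\log\Big(n+\frac{|\phi'(0)|B}{\psi(1/n)}\Big),$$
*and the learner of Theorem 3 attains the upper bound.*

*Proof.* (i) Let $\theta=\psi^{-1}(A)$. Take $X$ uniform on $m$ distinct points, and let $g=\pm\theta$ with independent uniform signs. The score $f=0$ has $A_\phi(f)=\psi(\theta)\le A$. At each unseen point, any learner has the wrong sign with probability $\frac12$. Hence $\mathcal M_n\ge\frac\theta2(1-n/m)$. Let $m\to\infty$.

(ii) We use Assouad's argument. Let $m=\lceil n\theta^2\rceil\le\min\{d,2n\theta^2\}$. Take $X$ uniform on orthonormal vectors $e_1,\dots,e_m$, and let $g(e_j)=\xi_j\theta/4$ with independent uniform signs $\xi_j$.

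The function $Q(\theta/4,\cdot)$ is coercive and has a negative derivative at zero, so it has a minimizer $t>0$. The score $f(x)=t\sum_j\xi_j\langle e_j,x\rangle$ has $A_\phi(f)=0$. We have $\phi(-t)\ge\phi(0)+|\phi'(0)|t$ and $Q(\theta/4,t)\le\phi(0)$, which together force $\phi(t)\le\phi(0)$. Therefore
$$\psi(\theta)\ge Q(\theta/4,t)-Q(\theta,t)=\tfrac38\theta\,\big(\phi(-t)-\phi(t)\big)\ge\tfrac38\theta\,|\phi'(0)|\,t.$$
This gives $\|f\|=t\sqrt m\le4\sqrt n\,\psi(\theta)/|\phi'(0)|\le B$, so all these distributions lie in $\mathcal P$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $\frac nm\cdot\frac83(\theta/4)^2\le\frac16$. By Pinsker's inequality, the total variation distance is at most $\frac13$. Each point is thus misclassified with probability at least $\frac13$, and the excess risk is at least $\theta/12$.

(iii) Let $\theta_1=\psi^{-1}(|\phi'(0)|B/\sqrt n)$. If $\psi^{-1}(A)\ge\delta_n/2$, the lower bound follows from (i). Otherwise apply (ii) with $\theta=\frac14\min\{\sqrt{d/n},\theta_1\}$.

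For the upper bound, use (2) if $\sqrt{d/n}\le\theta_1$. Otherwise apply Theorem 3 with $\theta=\max\{\psi^{-1}(A),\theta_1\}$. Then $r\le2+\sqrt n\,\theta_1$, and $\Gamma(r)\le2r^2$ gives the result. ∎

## IV. Applications

All the statements below concern the same learner.

### A. Rates for Particular Losses and Kernels

In Examples 1–3 we take $d<\infty$, and $\tilde O$ hides logarithms of $n$ and $\|f\|$.

*Example 1* (Hinge loss). Here $\psi(\theta)=\theta$ and $R_\phi^*=2R^*$. For every affine $f$ with $A_\phi(f)<\frac12$,
$$\mathbb ER(\hat f_n)\le\tfrac12R_\phi(f)+\tilde O(\sqrt{d/n}).$$

*Example 2* (Exponential and logistic losses). Both $e^{-z}$ and $\log(1+e^{-z})$ have $\psi(\theta)\ge\theta^2/2$. For every affine $f$ with $A_\phi(f)<\frac18$,
$$\mathbb ER(\hat f_n)-R^*\le\sqrt{A_\phi(f)/2}+\tilde O(\sqrt{d/n}).$$
The estimation term has the same order as for the hinge loss, although the intensity is only $\frac12$.

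*Example 3* (Modified hinge loss). The family proposed in [21] is $\phi(z)=(1-z)_+^{1+\Delta}$. For $0<\Delta\le1$ and $|z|\le1$, Bernoulli's inequality gives $\phi(z)\le1-(1+\Delta)z+\Delta z^2$. Hence $\psi(\theta)\ge\theta^2/4$, and our learner competes with the whole family at an estimation cost of $\tilde O(\sqrt{d/n})$, uniformly in $\Delta$.

We also have $\psi(\theta)\le\theta$. Theorem 4(ii) with $A=0$ and $B=4$ therefore gives the lower bound $1/(12\sqrt n)$ for every $\Delta$. In particular, the rate $n^{-5/4}$ derived in [21] for $\Delta\asymp n^{-2}$ cannot hold uniformly over distributions. The expansion of $\psi$ used there is not uniform in $\Delta$.

*Example 4* (Kernels). Suppose that, for some $\beta\ge1$ and every $j$, the set $\mathcal X$ lies within squared distance $O(j^{1-\beta})$ of a $j$-dimensional subspace. For $\beta>1$, this holds for a Mercer kernel with eigenvalues $O(j^{-\beta})$ and uniformly bounded eigenfunctions. Fischer's determinant inequality gives
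$$\Gamma(r)\le(j+1)\log(1+2r^2)+O(r^2j^{1-\beta}),$$
so $\Gamma(r)=\tilde O(r^{2/\beta})$. If some loss of intensity $I$ has $A_\phi(f)=0$ for some affine $f$, then $r=O(\theta^{1-1/I})$. Optimizing over $\theta$ in Theorem 3 yields
$$\mathbb ER(\hat f_n)-R^*=\tilde O\big(n^{-I_\beta/2}\big),\qquad I_\beta=\frac{I\beta}{I\beta+1-I}.$$
The exponent $I_\beta$ equals $I$ when $\beta=1$, which is no assumption at all. It tends to $1$ as $\beta\to\infty$.

### B. Label Noise: An Example Where the Loss Must Depend on the Data

Let $f$ be affine, with $\|f\|\le B$ and $|f(X)|\ge1$ almost surely. Let $Y$ be $\operatorname{sgn}f(X)$, flipped independently with an unknown probability $\zeta<\frac12$. Long and Servedio [15] showed that every convex potential loss fails on some distribution of this kind in the plane: the minimizer of its population risk over linear scores has an excess risk bounded away from zero.

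Each such distribution nevertheless has a loss that suits it. Let $\phi$ have slope $-1$ on $(-\infty,1)$ and slope $-\zeta/(1-\zeta)$ on $(1,B)$, and let it vanish on $[B,\infty)$. Then $Q(1-2\zeta,\cdot)$ is minimal on all of $[1,B]$, so $A_\phi(f)=0$. Also $\psi(\theta)\ge\theta$, so $r\le2+B$ for every $\theta$. Letting $\theta\to0$ in Theorem 3 gives
$$\mathbb ER(\hat f_n)-R^*=\tilde O\Big(\sqrt{\min\{d,B^2\}/n}\Big).$$
The rate $\tilde O(B/\sqrt n)$ is known for algorithms designed for this noise model; see [5]. Our learner obtains the bound without being told the model, the noise level or the margin.

## V. Conclusions and Future Work

For affine scores on the ball of a Hilbert space, we determined the fastest rate of convergence to the Bayes optimal classifier that a bound on any convex surrogate risk permits, up to logarithmic factors. One polynomial-time learner attains this rate for all losses at once, with the optimal constant $\frac12$ on the approximation term. The consistency intensity determines the exponent in the worst infinite-dimensional case. In finite dimension, a data-dependent loss removes its effect on the exponent.

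Three questions remain. We do not know whether an efficient learner can avoid the logarithmic dependence on $r$. We also do not know whether it can attain the same bound while returning a single halfspace. Finally, replacing the log-concave sampling by gradient steps would be needed to make the method practical.
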